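# Optimal Quantum Apprenticeship Learning without Compounding Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apprenticeship learning suffers from compounding errors: one wrong action can cost reward for the rest of an episode. With $S$ states, horizon $H$ and a deterministic expert, a classical apprentice needs about $SH^{3/2}/\epsilon$ demonstrations to come within a small $\epsilon$ of the expert on every reward function, even if it knows the dynamics. This is $\sqrt H$ times more than it needs when actions have no effect on later states. Starting from the work of Ambainis and Lim, we show that coherent access to demonstrations removes this factor. We give a polynomial-time algorithm that makes $\tilde O(SH/\sqrt\epsilon)$ queries to a unitary preparing expert trajectories and to its inverse. Up to logarithmic factors, this many queries are necessary even when actions have no effect. More generally, we prove that the minimax error after $N$ queries is
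$$\tilde\Theta\Big(\min\Big\{H,\ H\sqrt{S/N},\ (SH/N)^{3/2},\ (SH/N)^2\Big\}\Big).$$
We also obtain tight bounds for low-rank dynamics with arbitrarily many states, and show that compounding returns if either coherent access or knowledge of the dynamics is removed.

## 1 Introduction

In apprenticeship learning, an agent watches an expert and must then perform almost as well on a reward function that it never sees (Abbeel and Ng, 2004). Demonstrations are the scarce resource. What separates the task from supervised learning is that a wrong action changes the states visited afterwards. An apprentice that rarely disagrees with the expert can therefore lose a large amount of reward (Ross and Bagnell, 2010).

The classical cost of this compounding is well understood. Suppose that the expert may use a different decision rule at each of $H$ steps. Learning the rules well enough to make a constant number of mistakes per episode takes order $H$ demonstrations. Losing only a constant amount of reward takes order $H^2$ demonstrations if the dynamics are unknown, and order $H^{3/2}$ if they are known (Rajaraman et al., 2020, 2021).

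Ambainis and Lim (2025) asked how quantum computers can help an apprentice. Their algorithm prepares a superposition of expert trajectories, estimates the expert's feature expectations by quantum mean estimation, and looks for a policy that matches them. Applied to features rich enough to express every reward function, this approach still uses order $H^{3/2}$ demonstrations. This leads to the question: *does a quantum apprentice have to pay for compounding errors at all?* We show that it does not, and we determine how many coherent demonstrations it needs.

### 1.1 Markov decision processes and apprenticeship learning

An episodic Markov decision process (MDP) without rewards has finite sets $\mathcal S$ and $\mathcal A$ of $S$ states and $A$ actions, and a horizon $H$. Its *dynamics* consist of an initial distribution $d_0$ and transition probabilities $P_h(\cdot|s,a)$. A *policy* $\pi$ specifies an action distribution $\pi_h(\cdot|s)$ for each step $h\in\{0,\dots,H-1\}$ and each state. It generates a trajectory
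$$\omega=(s_0,a_0,\dots,s_{H-1},a_{H-1}).$$
We write $d_h(\pi)$ for the law of $s_h$ and $\mu_h(\pi)$ for the law of $(s_h,a_h)$.

The expert follows an unknown policy $\pi_E$, which is deterministic unless stated otherwise. For rewards $R_h(s,a)\in[0,1]$, let $V_R^\pi=\mathbb E^\pi\sum_hR_h(s_h,a_h)$. The reward is unknown, so we ask for a guarantee that holds for all rewards at once:
$$\operatorname{Gap}(\pi):=\max_R\big(V_R^{\pi_E}-V_R^\pi\big)=\frac12\sum_{h=0}^{H-1}\|\mu_h(\pi_E)-\mu_h(\pi)\|_1 .$$
Upper bounds on the gap also apply to a discounted problem after truncation, because $\gamma^hR(s,a)$ is an allowed reward.

Two parameters let us treat large state spaces as well.

**Rank.** The MDP has *rank at most $k$* if, for each $h$, the vectors $P_h(\cdot|s,a)$ span a space of dimension at most $k$. By John's theorem, this space has a Euclidean norm with $|v|\le\|v\|_1\le\sqrt k\,|v|$. Choosing an orthonormal basis gives feature vectors $\phi_h(s,a)\in\mathbb R^k$ and a matrix $\Psi_h$ such that
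$$P_h(\cdot|s,a)=\Psi_h\phi_h(s,a),\qquad \|\phi_h(s,a)\|_2\le1,\qquad \|\Psi_hv\|_1\le\sqrt k\,\|v\|_2 .\tag{1}$$

**Mistake bound.** We assume that each decision rule $\pi_{E,h}$ belongs to a known class with *mistake bound* $L\ge1$ (Littlestone, 1988). This means that there is an online learner which holds a hypothesis $\mathcal S\to\mathcal A$, updates it whenever it is given a correctly labelled state on which the hypothesis is wrong, and makes at most $L$ updates. A finite class $\Pi$ has mistake bound at most $\log_2|\Pi|$.

In the *tabular* case nothing is assumed about the MDP or the expert's rules. We can then take $k=L=S$, using $\phi_h(s,a)=P_h(\cdot|s,a)$, $\Psi_h=I$ and a learner that memorizes labels.

### 1.2 Our work

Our main result, Theorem 9, gives the minimax gap in the tabular case with known dynamics. After $N$ coherent demonstrations it is, up to logarithmic factors,
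$$\begin{cases}H,&N\le S,\\ H\sqrt{S/N},&S\le N\le S\sqrt H,\\ (SH/N)^{3/2},&S\sqrt H\le N\le SH,\\ (SH/N)^2,&N\ge SH.\end{cases}\tag{2}$$
The quantum advantage begins at $N\approx S\sqrt H$. From $N\approx SH$ onwards, the worst MDP is no harder than one in which actions do not affect the state. Table 1 compares the models in this last range.

**Table 1.** Summary of results: the minimax gap for $N\ge SH$, up to logarithmic factors. The upper bounds in the first column of rates are due to Rajaraman et al. (2020). All lower bounds, and the upper bounds in the last column, are proved here.

| Setting | Classical demonstrations, or copies of the trajectory state | Coherent demonstrations |
|---|---|---|
| Actions do not affect the state | $SH/N$ | $(SH/N)^2$ |
| Arbitrary unknown dynamics | $H\cdot SH/N$ | $H\cdot(SH/N)^2$ |
| Arbitrary known dynamics | $\sqrt H\cdot SH/N$ | $(SH/N)^2$ |

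For rank $k$, mistake bound $L$ and $N\ge LH$, Theorem 10 shows that the minimax gap is
$$\tilde\Theta\big(\min\{H,\,1+k/L\}\cdot(LH/N)^2\big),$$
whatever the numbers of states and actions. The first factor is the price of compounding. It is at most $1+k/L$ for every horizon.

The algorithm first learns a reference policy from which the expert rarely deviates. Even one deviation can change all later states, so the difference between the two policies is spread over as many as $H$ steps. We use the known dynamics to propagate this difference, and introduce *residual features* in which each deviation affects only $O(\log H)$ blocks of coordinates. This reduces the trace of the covariance matrix, which governs the error of quantum mean estimation. The classical error is governed by the variances of the individual blocks, and the largest of these does not decrease.

The lower bound must allow for the fact that a single query can reveal information about every step of the episode. We place the expert's unknown choices in a quantum register and view them as spins. Accurate imitation forces many sums of these spins to be sharply determined. An uncertainty relation then forces a large change in the transverse spin components, and we show that each query changes them only slightly.

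Section 2 describes the model and related work. Section 3 introduces residual features. Section 4 gives the quantum algorithm, and Section 5 proves the lower bounds. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$. An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix. For a real random variable $\xi$, we write $\|\xi\|_{L^2}=(\mathbb E\xi^2)^{1/2}$. The Pauli operators on qubit $i$ are $X_i,Y_i,Z_i$. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in the parameters of the bound and in the inverse failure probability.

### 2.2 Computational model

A *demonstration oracle* is any unitary satisfying
$$\mathcal O_E|\bar0\rangle=\sum_\omega\sqrt{\Pr\nolimits^{\pi_E}[\omega]}\;|\omega\rangle|\mathrm{garbage}_\omega\rangle ,$$
where the garbage states are arbitrary unit vectors. A *coherent demonstration*, or *query*, is one use of $\mathcal O_E$ or its inverse, possibly controlled. An algorithm must work for every such unitary, and it outputs a classical description of a policy. The *minimax gap* is the smallest worst-case expected gap that can be achieved with $N$ queries.

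We also consider algorithms that only receive $N$ copies of $\mathcal O_E|\bar0\rangle$. Measuring a copy gives a classical demonstration, so lower bounds for copies apply to classical algorithms.

As in the classical theory, the expert is available only through whole trajectories. If its policy could be evaluated at chosen states, $SH$ classical evaluations would determine it.

The dynamics are known unless stated otherwise. Section 4.2 explains why a classical simulator is enough. In statements about running time, arithmetic operations and queries have unit cost.

### 2.3 Related work

Matching feature expectations goes back to Abbeel and Ng (2004), and its linear programming formulation to Syed et al. (2008). For deterministic experts in tabular MDPs, Rajaraman et al. (2020) proved the rate $SH^2/N$ with unknown dynamics. With known dynamics, their algorithm Mimic-MD achieves $\min\{H\sqrt{S/N},SH^{3/2}/N\}$. Rajaraman et al. (2021) proved a lower bound of order $H^{3/2}/N$ using a constant number of states. We take two ideas from these papers: simulating the known part of the expert's behaviour and estimating only the rest, and building hard instances from rare decisions whose effects persist. Foster et al. (2024) give bounds for behaviour cloning in terms of the reward range and the logarithm of the size of the policy class. Both quantities are proportional to $H$ in our setting.

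In the quantum setting, Cheng et al. (2023) studied imitation with variational circuits. Ambainis and Lim (2025) obtained per-iteration speedups in the feature dimension and the number of actions. The query complexity of planning with a known reward was studied by Wang et al. (2021) and Doriguello (2026), among others.

For supervised learning, quantum examples give only a constant-factor saving (Arunachalam and de Wolf, 2018). Salmon et al. (2024) showed that a state-preparation unitary and its inverse give a quadratic saving in the error, and Isogai et al. (2026) showed that the inverse is necessary. Our first subroutine follows Salmon et al. in using amplitude amplification to find counterexamples. Used alone, it requires order $SH^{3/2}/\sqrt\epsilon$ queries. Our second subroutine is the mean estimator of Cornelissen et al. (2022).

The dyadic intervals in our construction are those of the binary mechanism for private prefix sums (Dwork et al., 2010; Chan et al., 2011). Placing the input in a quantum register is the starting point of the adversary method (Ambainis, 2002) and of compressed oracles (Zhandry, 2019). Our uncertainty relation is a bounded version of the one that underlies spin squeezing (Kitagawa and Ueda, 1993).

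## 3 Apprenticeship learning via residual features

Fix a deterministic *reference policy* $\hat\pi$. A trajectory *deviates* at step $t$ if $a_t\ne\hat\pi_t(s_t)$. Let $M(\omega)$ be its number of deviations, and let $\operatorname{dev}(\pi)=\mathbb E^\pi M$.

For $t<h$, define
$$\hat\phi_{t\to h}(s)=\mathbb E^{\hat\pi}\big[\phi_{h-1}(s_{h-1},a_{h-1})\,\big|\,s_t=s\big],$$
where the process is started from $s$ at step $t$. Let $Q_{t\to h}$ be the matrix whose column $s$ is $\Psi_{h-1}\hat\phi_{t\to h}(s)$. This column is the law of $s_h$ when $\hat\pi$ is run from $s_t=s$. Hence $Q_{t\to h}$ does not increase the $\ell_1$-norm. Both objects can be computed without the expert.

For $1\le h<H$, let $h^-$ be obtained from $h$ by clearing the lowest nonzero bit of its binary expansion, and put $I_h=\{h^-,\dots,h-1\}$. Let $\ell=\lfloor\log_2H\rfloor+1$. We use two properties:

1. The sequence $h,h^-,(h^-)^-,\dots$ reaches $0$ in at most $\ell$ steps.
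2. Every $t$ lies in at most $\ell$ of the intervals $I_h$. Indeed, their lengths are powers of two, and intervals of equal length are disjoint.

The *residual feature vector* of a trajectory is $g=(g_1,\dots,g_{H-1})$, with blocks $g_h\in\mathbb R^k$. If the trajectory does not deviate in $I_h$, then $g_h=0$. Otherwise, let $t$ be its first deviation in $I_h$ and set
$$g_h=\phi_{h-1}(s_{h-1},a_{h-1})-\hat\phi_{t\to h}(s_t).$$

The next lemma shows that $g$ is short, and that its mean determines the expert's state distributions in a stable way.

**Lemma 1 (Residual features).** *On expert trajectories, $\mathbb E\|g\|^2\le4\ell\operatorname{dev}(\pi_E)$. Moreover, given a vector $\tilde g$, define*
$$\tilde d_0=d_0,\qquad \tilde d_h=Q_{h^-\to h}\,\tilde d_{h^-}+\Psi_{h-1}\tilde g_h .\tag{3}$$
*Then $\|\tilde d_h-d_h(\pi_E)\|_1\le k\ell\,\|\tilde g-\mathbb Eg\|_\infty$ for every $h$.*

*Proof.* Each block has norm at most $2$. By property 2, at most $\ell M(\omega)$ blocks are nonzero. This proves the first claim.

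For the second, fix $h$. Let $t$ be the first deviation in $I_h$, and let $t=h-1$ if there is none. In both cases,
$$\phi_{h-1}(s_{h-1},a_{h-1})-g_h=\hat\phi_{t\to h}(s_t).$$
At every step $i$ with $h^-\le i<t$, the expert plays the action of $\hat\pi$. Therefore the sequence $\hat\phi_{i\to h}(s_i)$, started at $i=h^-$ and stopped at $t$, is a martingale. It follows that
$$\mathbb E\hat\phi_{t\to h}(s_t)=\mathbb E\hat\phi_{h^-\to h}(s_{h^-}).$$
Taking expectations in the previous identity and applying $\Psi_{h-1}$ gives
$$d_h(\pi_E)=Q_{h^-\to h}\,d_{h^-}(\pi_E)+\Psi_{h-1}\mathbb Eg_h .$$
Subtract this from (3). By (1), $\|\Psi_{h-1}v\|_1\le k\|v\|_\infty$, so
$$\|\tilde d_h-d_h(\pi_E)\|_1\le\|\tilde d_{h^-}-d_{h^-}(\pi_E)\|_1+k\|\tilde g-\mathbb Eg\|_\infty .$$
Property 1 finishes the proof. ∎

Given the estimates $\tilde d_h$, we look for a policy $\pi$ with
$$\operatorname{dev}(\pi)\le m\qquad\text{and}\qquad\|d_h(\pi)-\tilde d_h\|_1\le\eta\quad\text{for all }h.\tag{4}$$
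This is a linear program in variables $\mu_h(s,a)\ge0$, subject to the flow equations
$$\sum_a\mu_0(s,a)=d_0(s),\qquad \sum_{a'}\mu_{h+1}(s',a')=\sum_{s,a}P_h(s'|s,a)\mu_h(s,a).$$
Any solution is realized by the policy $\pi_h(a|s)\propto\mu_h(s,a)$.

**Lemma 2 (Matching).** *Suppose that $\operatorname{dev}(\pi_E)\le m$. Then $\operatorname{Gap}(\hat\pi)\le Hm$. If also $\|\tilde d_h-d_h(\pi_E)\|_1\le\eta$ for all $h$, then (4) is feasible, and every solution satisfies*
$$\max_h\|d_h(\pi)-d_h(\pi_E)\|_1\le2\eta,\qquad\operatorname{Gap}(\pi)\le2m+H\eta .$$

*Proof.* Couple the trajectories of $\hat\pi$ and $\pi_E$ until the first deviation. They differ with probability at most $m$, which gives the first claim.

Under the second assumption, $\pi_E$ satisfies (4). The bound on the state distributions follows from the triangle inequality.

To bound the gap, replace the action in $(s_h,a_h)$ by $\hat\pi_h(s_h)$, for both $\pi$ and $\pi_E$. This changes each law, in total variation, by at most the probability of a deviation at step $h$. The two resulting laws are within total variation distance $\eta$. Summing over $h$ gives $\operatorname{Gap}(\pi)\le\operatorname{dev}(\pi)+\operatorname{dev}(\pi_E)+H\eta$. ∎

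## 4 Quantum algorithm

### 4.1 Quantum subroutines

We use two known results, stated here for the demonstration oracle.

**Fact 3 (Amplitude amplification; Brassard et al., 2002).** *Let $\mathcal E$ be a known set of trajectories, let $\lambda\in(0,1]$ and let $\delta\in(0,1/2]$. With $O(\lambda^{-1/2}\log(1/\delta))$ queries, one can return either nothing or a trajectory in $\mathcal E$ that has positive probability under $\pi_E$. If $\Pr^{\pi_E}[\mathcal E]\ge\lambda$, a trajectory is returned with probability at least $1-\delta$.*

**Fact 4 (Mean estimation; Cornelissen et al., 2022).** *Let $g$ be a known function of the trajectory, with values in $\mathbb R^D$ and covariance matrix $\Sigma$. For $n\ge\log(D/\delta)$, there is an algorithm that makes $\tilde O(n)$ queries and, with probability at least $1-\delta$, returns $\tilde g$ with*
$$\|\tilde g-\mathbb Eg\|_\infty\le\frac{\sqrt{\operatorname{Tr}\Sigma}\,\log(D/\delta)}n .$$

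Lemma 1 needs a bound on the expected *number* of deviations. To obtain it, we search at several scales. Trajectories with many deviations may cost more to find, but they also provide more updates.

---

**Algorithm 1** Learning a reference policy

**Require:** Target $m>0$, failure probability $\delta$.
**Ensure:** A deterministic policy $\hat\pi$.

1. Start one copy of the online learner for each step $h$. Let $\hat\pi_h$ denote its current hypothesis.
2. For each $j\in\{1,2,4,\dots,2^{\ell-1}\}$ with $j>m/\ell$, in increasing order:
   - Apply Fact 3 to $\{\omega:M(\omega)\ge j\}$, with $\lambda=m/(j\ell)$ and failure probability $\delta/(\ell(LH+1))$.
   - If a trajectory is returned, give $(s_h,a_h)$ to learner $h$ for each step $h$ at which it deviates. Then restart Line 2.
3. Output $\hat\pi$.

---

**Lemma 5 (Reference policy).** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies $\operatorname{dev}(\pi_E)\le m$. The algorithm always makes at most $\tilde O(LH\min\{m^{-1/2},m^{-1}\})$ queries.*

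*Proof.* Returned trajectories carry correct labels, so there are at most $LH$ updates in total. Hence there are at most $LH+1$ passes through Line 2. With probability at least $1-\delta$, no search misses an event whose probability is at least its threshold $\lambda$.

In that case, the final policy satisfies $\Pr[M\ge j]\le m/(j\ell)$ for every power of two $j\le H$. For the skipped values $j\le m/\ell$, this holds trivially. Since $M\le\sum_jj\,\mathbf 1[M\ge j]$, where the sum is over these $\ell$ powers of two, we obtain $\mathbb EM\le m$.

To count queries, put $\alpha=\min\{\sqrt{\ell/m},\ell/m\}$. Every value of $j$ that is used satisfies $j\ge1$ and $j\ell/m>1$. Hence $\sqrt{j\ell/m}\le j\alpha$. A pass that succeeds at scale $j$ therefore costs $\tilde O(j\alpha)$ queries and makes at least $j$ updates. The last pass costs $\tilde O(H\alpha)$. The total is $\tilde O(LH\alpha)$. ∎

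### 4.2 Quantum algorithm for apprenticeship learning

We now combine the reference policy with residual features.

---

**Algorithm 2** Quantum apprenticeship learning with residual features

**Require:** Accuracies $m,\eta>0$, failure probability $\delta$.
**Ensure:** A policy $\pi$.

1. Obtain $\hat\pi$ from Algorithm 1, with target $m$ and failure probability $\delta/2$.
2. Compute the vectors $\hat\phi_{t\to h}(s)$, which define the residual features $g$.
3. Use Fact 4, with the bound $\operatorname{Tr}\Sigma\le4\ell m$ and failure probability $\delta/2$, to estimate $\mathbb Eg$ within $\eta/(k\ell)$ in the $\ell_\infty$-norm.
4. Compute $\tilde d_0,\dots,\tilde d_{H-1}$ from (3).
5. Output a solution of (4), or $\hat\pi$ if there is none.

---

When $\eta$ is large, it can be cheaper to replace Lines 2–4 by sampling. In that variant we measure $\tilde O(k/\eta^2)$ trajectories and let $\tilde d_h$ be $\Psi_{h-1}$ applied to the empirical mean of $\phi_{h-1}$. We use whichever variant needs fewer queries.

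**Theorem 6.** *With probability at least $1-\delta$, Algorithm 2 outputs a policy with*
$$\max_h\|d_h(\pi)-d_h(\pi_E)\|_1\le2\eta,\qquad\operatorname{Gap}(\pi)\le2m+H\eta .$$
*Its number of queries is*
$$\tilde O\Big(1+LH\min\Big\{\frac1{\sqrt m},\frac1m\Big\}+k\min\Big\{\frac{\sqrt m}\eta,\frac1{\eta^2}\Big\}\Big).$$
*In particular, $\tilde O((k+L)H/\sqrt\epsilon)$ queries suffice for gap $\epsilon\in(0,H]$. In the tabular case, the running time is polynomial in $S$, $A$, $H$ and the number of queries.*

*Proof.* Condition on the success of Line 1. By Lemma 1, the covariance matrix of $g$ has trace at most $4\ell m$. Line 3 therefore succeeds with probability at least $1-\delta/2$ using $\tilde O(1+k\sqrt m/\eta)$ queries. The second part of Lemma 1 then gives $\|\tilde d_h-d_h(\pi_E)\|_1\le\eta$ for all $h$.

For the sampling variant, the empirical mean of $n$ independent vectors in the unit ball has expected Euclidean error at most $n^{-1/2}$. By the bounded differences inequality, all of the errors are $O(\sqrt{\log(2H/\delta)/n})$ with probability at least $1-\delta/2$. By (1), $n=\tilde O(1+k/\eta^2)$ gives the same guarantee on the $\tilde d_h$.

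The accuracy claims now follow from Lemma 2, and the query count from Lemma 5. For gap $\epsilon$, take $m=\epsilon/4$ and $\eta=\epsilon/(2H)$.

In the tabular case, Line 2 is dynamic programming and Line 5 is a linear program of polynomial size. The functions $M$ and $g$ have polynomial-size circuits, so the quantum subroutines also run in polynomial time. ∎

**Corollary 7.** *Let $u=LH/N$. With $N$ queries one can achieve each of the following bounds on the expected gap.*

*(a) In the tabular case, $\tilde O(\min\{H,H\sqrt{S/N},u^{3/2},u^2\})$.*

*(b) For rank $k$, $\tilde O((1+k/L)u^2)$.*

*(c) Without knowledge of the dynamics, $\tilde O(Hu^2)$.*

*Proof.* Each bound is at least $H/N^2$. We may therefore assume that $N$ exceeds any fixed polylogarithmic factor, and we may take $\delta=1/N^2$.

Choose $m=\tilde O(\min\{u,u^2\})$ so that Line 1 uses at most $N/2$ queries. The remaining queries suffice for
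$$\eta=\tilde O\big(\min\{k\sqrt m/N,\ \sqrt{k/N}\}\big).$$
The first choice of $\eta$ gives gap $\tilde O(m+(k/L)u\sqrt m)$. This proves (b). For $k=L=S$ it gives $\tilde O(u^2)$ when $u\le1$ and $\tilde O(u^{3/2})$ when $u\ge1$.

In the tabular case, the second choice gives $\tilde O(u+H\sqrt{S/N})$. This is $\tilde O(H\sqrt{S/N})$ when $N\ge S$. The gap never exceeds $H$, so (a) follows.

For (c), output $\hat\pi$ and apply the first claim of Lemma 2. Algorithm 1 does not use the dynamics. ∎

In the tabular case, a classical simulator can replace exact knowledge of the dynamics. Estimate $d_0$ and every transition distribution within $\zeta$ in the $\ell_1$-norm. The trajectory law of any policy then changes by at most $H\zeta$. Consequently, $\mathcal O_E$ is within $O(\sqrt{H\zeta})$ in operator norm of a demonstration oracle for the estimated MDP. Running the algorithm with the estimated dynamics thus adds $O(HN\sqrt{H\zeta}+H^2\zeta)$ to the expected gap. Polynomially many simulator samples make this negligible, and no additional demonstrations are needed.

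## 5 Lower bounds

### 5.1 Estimating many sums of hidden signs

All of our lower bounds come from one estimation problem. Fix positive integers $T,K,w$ and a number $q\in(0,1]$, and put
$$B=TK,\qquad p=\frac q{Kw}.$$
There is a hidden sign $x_i\in\{\pm1\}$ for each $i=(r,j,t)\in[T]\times[K]\times[w]$. We call $r$ the *round* of $i$ and $b=(r,j)$ its *group*. The goal is to estimate the $B$ group sums $z_b=\sum_{i\in b}x_i$.

Each round reveals one random sign with probability $q$. The corresponding quantum state is
$$|\psi_x\rangle=\bigotimes_{r=1}^T\Big(\sqrt{1-q}\,|\mathrm{none}\rangle+\sqrt p\sum_{i\text{ in round }r}|i,x_i\rangle\Big).\tag{5}$$
Choose the encoding so that $|\bar0\rangle$ is orthogonal to all of these states, and define
$$\mathcal O_x=I-2|v_x\rangle\langle v_x|,\qquad|v_x\rangle=\frac{|\bar0\rangle-|\psi_x\rangle}{\sqrt2}.$$
This unitary is its own inverse and maps $|\bar0\rangle$ to $|\psi_x\rangle$.

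**Lemma 8.** *Let $c=10^{-6}$ and let $x$ be uniformly random. Suppose that an algorithm either makes $N\le c\min\{1/p,\sqrt{B/p}\}$ queries to $\mathcal O_x$, or receives $N\le c/p$ copies of $|\psi_x\rangle$. Then its real-valued outputs $\hat z_b$ satisfy*
$$\mathbb E\sum_b|\hat z_b-z_b|\ge cB\sqrt w .$$

*Proof.* We store $x$ in an input register with $Z_i|x\rangle=x_i|x\rangle$, initialized in the uniform superposition. Queries are controlled by this register, and all measurements are deferred. Let $\chi_0$ and $\chi$ be the initial and final joint states. The outputs $\hat z_b$ become commuting observables on the algorithm's registers. Define
$$G_b=\sum_{i\in b}X_i,\qquad J_b=\sum_{i\in b}Y_i,\qquad Z_b=\sum_{i\in b}Z_i,\qquad\bar G=\frac1{Bw}\sum_bG_b .$$

*Step 1: The effect of one query.* Let $F$ be a random set that contains, independently for each round, one uniformly random index of that round with probability $q/2$, and no index otherwise. Each index belongs to $F$ with probability $p/2$. Write $x^F=\prod_{i\in F}x_i$ and $Z^F=\prod_{i\in F}Z_i$.

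Expanding the sign in each $|i,x_i\rangle$ in the Hadamard basis gives
$$|\psi_x\rangle=\sum_F\sqrt{\Pr[F]}\;x^F|e_F\rangle ,\tag{6}$$
where the $|e_F\rangle$ are orthonormal and independent of $x$. The vector $|v_x\rangle$ has an expansion of the same form, in which the probability of every nonempty $F$ is halved. Let $W$ be the isometry $|x\rangle\mapsto|x\rangle|v_x\rangle$. A query acts as $\mathcal O=I-2WW^\dagger$.

Consider either the joint eigenbasis of the $X_i$ or that of the $Y_i$, and label it by eigenvalues $y\in\{\pm1\}^{Bw}$. In both cases, $Z^F$ maps $|y\rangle$ to $|y^F\rangle$, where $y^F$ is $y$ with the signs in $F$ flipped. For a real function $f(y)$, viewed as a diagonal operator, put
$$\Delta(f)=\max_y\|f(y^F)-f(y)\|_{L^2}.$$
By orthonormality,
$$(fW-Wf)^\dagger(fW-Wf)=\frac12\sum_F\Pr[F]\,[f,Z^F]^\dagger[f,Z^F].$$
This operator is diagonal, with entries $\frac12\mathbb E(f(y^F)-f(y))^2$. Hence $\|fW-Wf\|\le\Delta(f)$. The identity
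$$[f,WW^\dagger]=(fW-Wf)W^\dagger-W(fW-Wf)^\dagger$$
now gives $\|[f,\mathcal O]\|\le4\Delta(f)$. The same bound holds for controlled queries, and all other gates commute with $f$. Therefore
$$\|f\chi\|\le\|f\chi_0\|+4N\Delta(f).\tag{7}$$

*Step 2: Two quantities that change slowly.* Put $\beta=p+\sqrt{p/B}$, so that $N\beta\le2c$ in the query case. The size $|F|$ is binomial with mean $Bwp/2$. Thus
$$\big\||F|\big\|_{L^2}\le Bwp/2+\sqrt{Bwp/2}\le Bw\beta .\tag{8}$$

First take $f_1=1-\bar G$. We have $f_1\chi_0=0$, and (8) gives $\Delta(f_1)\le2\beta$. By (7), $\|f_1\chi\|\le16c$. In particular,
$$\langle\chi|\bar G|\chi\rangle\ge3/4 .\tag{9}$$

Next work in the $Y$ basis, and let $J(y)\in\mathbb R^B$ be the vector of group sums of $y$. Set
$$\Lambda=50\sqrt{Bw},\qquad f_2(y)=\min\{1,\|J(y)\|^2/\Lambda^2\}.$$
Fix $y$, and write $J=J(y)$ and $\xi=J(y^F)-J$. No group contains two elements of $F$, so $\|\xi\|^2=4|F|$. Also, $\mathbb E\xi=-pJ$. The contributions of different rounds to $J\cdot\xi$ are independent, and their second moments sum to $2pw\|J\|^2$. Hence
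$$\|J\cdot\xi\|_{L^2}\le p\|J\|^2+\sqrt{2pw}\,\|J\| .$$

If $\|J\|\le2\Lambda$, use $\|J+\xi\|^2-\|J\|^2=2J\cdot\xi+\|\xi\|^2$ to obtain
$$\|f_2(y^F)-f_2(y)\|_{L^2}\le8p+\frac{4\sqrt{2pw}}\Lambda+\frac{4Bw\beta}{\Lambda^2}\le9\beta .$$
If $\|J\|>2\Lambda$, then $f_2$ changes only when $\|\xi\|>\Lambda$. Its change is then at most $\|\xi\|^2/\Lambda^2$, and the same bound follows from (8). Thus $\Delta(f_2)\le9\beta$.

In the state $\chi_0$, the string $y$ is uniformly distributed, so $\mathbb EJ_b^4\le3w^2$. This gives $\|f_2\chi_0\|\le\sqrt3Bw/\Lambda^2$. By (7),
$$\|f_2\chi\|\le\sqrt3/2500+72c<0.001 .\tag{10}$$

Inequalities (9) and (10) also hold for copies. By (6), creating a copy acts on the reduced state of the input register by applying a random $Z^F$. After $N$ copies, $\langle\bar G\rangle=(1-p)^N\ge3/4$, and the distribution in the $Y$ basis is still uniform. The rest of the proof uses only (9) and (10).

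*Step 3: An uncertainty relation.* Let $\varphi$ be the projection of $\chi$ onto the subspace where $\|J(y)\|\le\Lambda$. By (9) and (10),
$$\|\chi-\varphi\|\le0.001,\qquad\langle\varphi|\bar G|\varphi\rangle\ge0.74,\qquad\sum_b\|J_b\varphi\|^2\le\Lambda^2 .\tag{11}$$

Put $\theta=w^{-1/2}$, and define
$$U_b=\exp\big(\mathrm i\theta(Z_b-\hat z_b)/2\big),\qquad\Gamma_b=\sin\big(\theta(Z_b-\hat z_b)/2\big).$$
Since $\hat z_b$ commutes with all operators on the input register,
$$U_bJ_bU_b^\dagger=J_b\cos\theta+G_b\sin\theta,\qquad U_b^\dagger J_bU_b=J_b\cos\theta-G_b\sin\theta .$$
Let $\varphi_-=U_b^\dagger\varphi$ and $\varphi_+=U_b\varphi$. Then
$$\|\varphi_--\varphi_+\|=2\|\Gamma_b\varphi\|,\qquad \|J_b\varphi_\pm\|\le\|J_b\varphi\|+w\sin\theta .$$
Consequently,
$$2\sin\theta\,\langle\varphi|G_b|\varphi\rangle=\langle\varphi_-|J_b|\varphi_-\rangle-\langle\varphi_+|J_b|\varphi_+\rangle\le4\|\Gamma_b\varphi\|\big(\|J_b\varphi\|+w\sin\theta\big).$$
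Since $\sin\theta\ge\theta/2$, this implies
$$\frac{\langle\varphi|G_b|\varphi\rangle}w\le2\|\Gamma_b\varphi\|\Big(\frac{2\|J_b\varphi\|}{\sqrt w}+1\Big).$$

Define the seminorm $\sigma(v)=\big(B^{-1}\sum_b\|\Gamma_bv\|^2\big)^{1/2}$, which is at most $\|v\|$. Average the last inequality over $b$, and apply Cauchy–Schwarz and (11). This gives $0.74\le202\,\sigma(\varphi)$. Hence
$$\sigma(\chi)\ge0.74/202-0.001>1/400 .$$
Finally, $\sin^2t\le|t|$ yields
$$\frac1{400^2}<\sigma(\chi)^2=\frac1B\,\mathbb E\sum_b\sin^2\frac{z_b-\hat z_b}{2\sqrt w}\le\frac{\mathbb E\sum_b|z_b-\hat z_b|}{2B\sqrt w}.$$
This proves the lemma. ∎

### 5.2 Optimality of the quantum algorithm

We now build MDPs whose demonstration oracle is $\mathcal O_x$.

**Theorem 9 (Minimax gap).** *Let $S\ge4$, $A\ge2$, $H\ge2$ and $N\ge1$. In the tabular case with known dynamics, the minimax gap after $N$ coherent demonstrations is*
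$$\tilde\Theta\Big(\min\Big\{H,\ H\sqrt{S/N},\ (SH/N)^{3/2},\ (SH/N)^2\Big\}\Big).$$
*The lower bound has no logarithmic loss and holds for oracles without garbage.*

*Proof.* The upper bound is Corollary 7(a). For the lower bound, use the actions $\pm1$, and let any further action behave like $+1$. Put $K=\lfloor(S-1)/3\rfloor=\Theta(S)$ and $n=N/K$.

The states are an idle state $\circ$, decision states $o_j$, and memory states $(j,\pm1)$, for $j\in[K]$. Fix an integer $1\le w\le H/2$. Divide the episode into $T=\lfloor H/(2w)\rfloor\ge H/(4w)$ rounds of $2w$ steps, and let any remaining steps be idle. Number the steps of a round $1,\dots,2w$. Each round runs as follows.

- Its first state is drawn afresh. It is $o_j$ with probability $p$ for each $j$, and $\circ$ otherwise.
- From $\circ$ at step $t<w$, the process moves to each $o_j$ with probability $p/(1-tKp)$. In all other cases, $\circ$ leads to $\circ$.
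- Action $a$ at $o_j$ leads to $(j,a)$, where the process stays until the round ends.

Thus a round contains at most one decision. For each $j\in[K]$ and $t\in[w]$, the decision occurs at $o_j$ in step $t$ with probability exactly $p$.

The expert plays $x_{(r,j,t)}$ at $o_j$ in step $t$ of round $r$, and plays $+1$ elsewhere. A trajectory records exactly which signs were used and what their values were. Up to a relabelling of basis states that does not depend on $x$, the trajectory state is therefore (5). So $\mathcal O_x$ is a valid demonstration oracle.

Given the apprentice's policy $\pi$ and a group $b=(r,j)$, let $\hat z_b$ be the sum, over $t\in[w]$, of its mean action at $o_j$ in step $t$ of round $r$. During the last $w$ steps of that round, the probability of $(j,+1)$ minus that of $(j,-1)$ is $pz_b$ for the expert and $p\hat z_b$ for the apprentice. Hence
$$\operatorname{Gap}(\pi)\ge\frac{wp}2\sum_b|z_b-\hat z_b| .$$
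Whenever Lemma 8 applies, it follows that
$$\mathbb E\operatorname{Gap}(\pi)\ge\frac c2\,Tq\sqrt w\ge\frac c8\cdot\frac{Hq}{\sqrt w}.\tag{12}$$

The two conditions of the lemma are $q\le cw/n$ and $q\le c^2Tw/n^2$. Both hold for
$$w=\max\{1,\lfloor\min\{n,H/n\}\rfloor\},\qquad q=\frac{c^2}4\min\Big\{1,\frac wn,\frac H{n^2}\Big\}.$$
This choice is allowed, since $w\le\lfloor\sqrt H\rfloor\le H/2$. Up to constant factors, it gives the following values.

| Range | $w$ | $q$ | $Hq/\sqrt w$ |
|---|---|---|---|
| $n\le1$ | $1$ | $1$ | $H$ |
| $1\le n\le\sqrt H$ | $n$ | $1$ | $H/\sqrt n$ |
| $\sqrt H\le n\le H$ | $H/n$ | $H/n^2$ | $(H/n)^{3/2}$ |
| $n\ge H$ | $1$ | $H/n^2$ | $(H/n)^2$ |

These are the four cases of (2). ∎

The dependence on the rank and the mistake bound is also optimal.

**Theorem 10 (Low-rank dynamics).** *Let $k,L\ge1$ and $H\ge2$ be integers, and let $N\ge LH$. Over known MDPs of rank at most $k$ and classes with mistake bound at most $L$, the minimax gap is*
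$$\tilde\Theta\big(\min\{H,1+k/L\}\,(LH/N)^2\big).$$
*A lower bound of $\Omega((LH/N)^2)$ holds already for an MDP with $L+1$ states in which actions do not affect the state.*

*Proof.* The upper bound follows from Corollary 7(b) and (c). For the lower bound, take $K=L$, $w=1$, $T=\lfloor H/2\rfloor$ and $n=N/K$. Put
$$q=c^2\min\{1/T,\ T/n^2\}.\tag{13}$$
A minimum is at most the geometric mean, so $q\le c^2/n$. Both conditions of Lemma 8 therefore hold.

Fix an integer $0\le\kappa\le T$. The states are $\circ$, the decision states $o_j$, and memory states $(j,a,i)$ with $j\in[K]$, $a=\pm1$ and $1\le i\le\kappa$. By default, action $a$ at $o_j$ starts the path
$$(j,a,1)\to\dots\to(j,a,\kappa)\to\circ ,$$
and $\circ$ leads to itself. The default initial state is $\circ$. At each of the first $T$ steps, independently of the past, the default is replaced by $o_j$ with probability $p$ for each $j$. Each transition matrix has at most $2K\kappa+1$ distinct rows, which bounds its rank.

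Each of the first $T$ steps is a round. The expert plays the corresponding hidden sign at $o_j$, and plays $+1$ elsewhere. These decision rules have mistake bound $K$, and the trajectory state is again (5).

Let $\hat z_b$ be the apprentice's mean action for decision $b$. Its probability of choosing the wrong sign is $e_b=|z_b-\hat z_b|/2$. By Lemma 8,
$$\mathbb E\Big[p\sum_be_b\Big]\ge cTq/2 .\tag{14}$$
Neither a wrong decision nor the memory states that follow it occur under the expert at those steps. The memory path is completed with probability at least $(1-q)^\kappa\ge1/2$. Thus
$$\operatorname{Gap}(\pi)\ge\frac{\kappa+1}2\,p\sum_be_b,\qquad\text{and so}\qquad\mathbb E\operatorname{Gap}(\pi)\ge\frac c4(\kappa+1)Tq .$$

For $N\ge LH$ we have $Tq=\Omega((LH/N)^2)$. Choose $\kappa=\min\{T,\lfloor(k-1)/(2L)\rfloor\}$. The rank is then at most $k$, and $\kappa+1=\Omega(\min\{H,1+k/L\})$. This proves the first claim. Choosing $\kappa=0$ proves the second. ∎

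Finally, we show that Theorem 9 needs each of its three assumptions: coherent access, known dynamics and a deterministic expert.

**Theorem 11.** *Consider the tabular case with $S\ge4$, $A\ge2$ and $H\ge2$.*

*(a) With $N$ copies of the trajectory state and known dynamics, the minimax gap is*
$$\Omega\big(\min\{H,\ H\sqrt{S/N},\ SH^{3/2}/N\}\big).$$
*If actions do not affect the state, it is $\Omega(SH/N)$ for $N\ge SH$.*

*(b) If the algorithm has the demonstration oracle but no other information about the dynamics, the minimax gap is $\tilde\Theta(H\min\{1,(SH/N)^2\})$. With copies it is $\Omega(H\min\{1,SH/N\})$.*

*(c) For randomized experts, with coherent demonstrations and known dynamics, the minimax gap is*
$$\tilde\Theta\big(\min\{H,\ H\sqrt{SA/N},\ SAH^{3/2}/N\}\big).$$

*Proof.* In each part, write $n=N/K$.

(a) Use the MDP of Theorem 9. For copies, Lemma 8 only requires $q\le cw/n$. Substituting
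$$w=\max\{1,\lfloor\min\{n,H/2\}\rfloor\},\qquad q=c\min\{1,w/n\}$$
into (12) gives the first bound. For the second, use the MDP of Theorem 10 with $\kappa=0$, $K=S-1$ and $q=c\min\{1/T,1/n\}$.

(b) The upper bound is Corollary 7(c). For the lower bound, take the MDP of Theorem 10 with $\kappa=0$, $K=S-2$ and $q$ as in (13). Add an absorbing trap, entered whenever the action at a decision state differs from the expert's. The expert never enters the trap, so the oracle is unchanged and (14) still holds.

Since $p\sum_be_b\le Tq\le1$, the apprentice is in the trap at step $T$ with probability at least
$$1-\exp\Big(-p\sum_be_b\Big)\ge\frac p2\sum_be_b .$$
It stays there for the remaining $H-T\ge H/2$ steps. Its expected gap is therefore at least $cHTq/8$, as required. For copies, use $q=c\min\{1/T,1/n\}$ instead.

(c) For the upper bound, consider the vector of the $SAH$ indicators $\mathbf 1[(s_h,a_h)=(s,a)]$. It has squared norm $H$. Fact 4 estimates its mean with total $\ell_1$-error $\tilde O(SAH^{3/2}/N)$, while sampling gives expected error $O(H\sqrt{SA/N})$. Output a policy whose vectors $\mu_h$ are closest to the estimate in the $\ell_1$-norm. Its gap is at most the estimation error.

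For the lower bound, let the states be independent and uniform. Split the actions into $\lfloor A/2\rfloor$ pairs, and let $j$ range over the $K=S\lfloor A/2\rfloor$ combinations of a state and a pair. Take $T=H$ and $q=1$. In round $r$, the expert chooses a uniform pair and a uniform $t\in[w]$, and plays member $x_{(r,j,t)}$ of that pair. With the indices $t$ stored as garbage, the trajectory state is (5).

The probabilities of the two state-action pairs in group $b$ differ by $pz_b$ under the expert. Define $p\hat z_b$ to be the same difference under the apprentice. Lemma 8 applies with $w=\lceil c^{-2}\max\{1,n,n^2/H\}\rceil$, and gives
$$\mathbb E\operatorname{Gap}(\pi)\ge\frac p2\,cB\sqrt w=\frac{cH}{2\sqrt w}.$$
This is the claimed bound. ∎

## 6 Conclusion

We have determined, up to logarithmic factors, how well a quantum apprentice can imitate a deterministic expert from a given number of coherent demonstrations. For a small gap $\epsilon$, it needs $\tilde\Theta(SH/\sqrt\epsilon)$ demonstrations, compared with $\tilde\Theta(SH^{3/2}/\epsilon)$ classically. The quantum cost is the same whether or not actions affect later states, so compounding errors cost only logarithmic factors.

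The results also show when the direct estimation of feature expectations used by Ambainis and Lim (2025) is the right approach. For randomized experts and arbitrary rewards, it is optimal at high accuracy. For deterministic experts, it should be applied to residual features.

Several questions remain. We have minimized the number of demonstrations, and our bounds on running time and simulator calls are only polynomial. For low-rank dynamics, we have not determined the minimax gap when $N<LH$. It would also be interesting to find the rates for slightly noisy experts, which should interpolate between Theorem 9 and Theorem 11(c).
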